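# The Final Direction of Agents With Heterogeneous Controllers Is PSPACE-Hard to Predict Just Beyond a Half Circle

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies planar agents that align their headings over a connected undirected graph, each with its own constant attracting gain. If the initial headings lie in an open half circle, the final velocity direction is known to be their average, weighted by the reciprocal gains. We show that the half circle is the exact limit for any efficiently computable rule of this kind, unless P = PSPACE. For every fixed $\epsilon>0$ and headings in an arc of length $\pi+\epsilon$, it is PSPACE-hard to tell which of two opposite directions the agents approach, even when they are guaranteed to synchronize. This holds on unweighted trees whose degree is bounded in terms of $\epsilon$. On general graphs of such degree, it holds even if every gain has an error of up to 10%. We also construct trees of $N$ agents whose final direction reverses $2^{\Omega(N)}$ times as one gain varies within 10% of its nominal value. The constructions use finely tuned initial headings and widely separated gains, all specified by polynomially many bits.

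## I. Introduction

When a group of vehicles agrees on a common velocity direction, two questions arise: whether agreement is reached, and in which direction the group then travels. This paper concerns the second question.

A standard steering law for this task is of Kuramoto type [1]. Jain and Ghose [2] allowed each agent its own gain. For attracting gains and initial headings in an open half circle, they expressed the final direction as a weighted average, valid on every connected undirected graph. From it they derived the set of reachable directions and a bound on the effect of gain errors. A weighted average of this form also appears in the work of Dörfler and Bullo on non-uniform oscillators [3].

There are two reasons to ask whether the half circle assumption can be relaxed. Vehicles need not start in a half circle, and without a way to predict the final direction one cannot select the gains that produce it. Moreover, gains are never implemented exactly, so the prediction should tolerate small errors. We prove the following for initial headings in an arc of length $\pi+\epsilon$, on graphs of maximum degree $O(\epsilon^{-2})$.

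- Predicting the final direction is PSPACE-hard, on trees with exact gains and on general graphs with 10% gain errors (Theorem IV.1).
- Deciding whether a given direction is reachable, with the gains confined to given intervals, is PSPACE-hard (Corollary IV.2).
- On a tree, the final direction can reverse exponentially often as one gain varies (Theorem V.1). This statement involves no complexity assumption.

In all our examples the agents do synchronize, so the difficulty lies only in the direction.

Work outside the half circle has mostly addressed the first question. Obstacles to global synchronization are reviewed in [4], a recent global analysis of the all-to-all flow is given in [5], and the density that excludes other stable states is studied in [6]. Taylor [7] showed that detecting a nontrivial stable equilibrium of a weighted Kuramoto network is NP-hard. We know of no earlier hardness result for the direction of synchronization. The closest result in spirit is due to Šíma and Orponen [8], who simulated polynomial-space computation by symmetric continuous-time Hopfield nets with freely chosen weights. From them we take the idea of letting a dissipative system compute on a hierarchy of decreasing scales. Here, however, every edge carries the same attracting sine coupling, and the whole network must end in synchrony. We also use the fact that an edge between perpendicular headings has no linear effect, which underlies the degenerate equilibria of Sclosa [9], and an amplifying polynomial of the kind used by Valiant [10].

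Section II gives the model and the known formula. Section III shows that a network of agents can evaluate a cascade of quadratic filters and record the result in its final direction. Section IV deduces the hardness results, Section V treats a single varying gain, and Section VI concludes.

## II. System Description and Problem Formulation

### A. System Model

Let $\mathcal G$ be a connected, undirected, unweighted graph on $N$ agents, and let $\mathcal N_k$ be the set of neighbors of agent $k$. Its position $r_k\in\mathbb C$ and heading $\theta_k$ obey

$$\dot r_k=e^{i\theta_k},\qquad \dot\theta_k=\kappa_k\sum_{j\in\mathcal N_k}\sin(\theta_j-\theta_k),\qquad \kappa_k>0. \tag{1}$$

This is the limited communication law of [2], with $\kappa_k=-K_k$. We call $\dot\theta_k/\kappa_k$ the *torque* on agent $k$. The agents *synchronize at* $\theta_c$ if all headings tend to $\theta_c$ modulo $2\pi$.

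### B. Notations

Fix a rational $\epsilon\in(0,1/10]$ and put

$$\mathcal A_\epsilon=\left[-\tfrac{\pi+\epsilon}2,\tfrac{\pi+\epsilon}2\right].$$

The positive constants $c,C$ and those in $O(\cdot)$ depend at most on $\epsilon$. In the degree bound $O(\epsilon^{-2})$ the constant is absolute. We write $\|f\|=\int_0^1|f(t)|\,dt$, and logarithms have base 2.

An *instance* consists of a graph, initial headings that are rational multiples of $\pi$, and positive rational nominal gains $\bar\kappa_k$. Numbers are written in binary. The actual gains are *$\eta$-admissible* if $|\kappa_k/\bar\kappa_k-1|\le\eta$ for all $k$.

### C. Background

For intervals shorter than $\pi$, the next theorem is the formula of [2], [3]. We include a proof that also covers the boundary case.

**Theorem II.1.** *Suppose that real representatives $\theta_{k0}$ of the initial headings lie in a closed interval $J$ of length at most $\pi$. If the length is $\pi$, suppose that one of them is interior to $J$. Then the agents synchronize at*

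$$\theta_c=\Big(\sum_k\theta_{k0}/\kappa_k\Big)\Big/\Big(\sum_k1/\kappa_k\Big). \tag{2}$$

*Proof.* The torque at an endpoint of $J$ does not point outward, so the headings remain in $J$. Also, $\sum_k\theta_k/\kappa_k$ is conserved. The function $\frac12\sum_k(\theta_k-\theta_c)^2/\kappa_k$ has derivative

$$-\sum_{\{j,k\}\text{ edge}}(\theta_j-\theta_k)\sin(\theta_j-\theta_k).$$

If $J$ is shorter than $\pi$, this is negative unless all headings agree, and (2) follows.

Now let $J=[0,\pi]$ and $Y_k=\sin\theta_k\ge0$. Then $\dot Y_k=\kappa_k\cos^2\theta_k\sum_{j\in\mathcal N_k}Y_j+\varrho_k(t)Y_k$ with $\varrho_k$ bounded. If $Y_k(t)=0$ for some $t>0$, then $Y_k$ vanishes on $[0,t]$, and so does $Y_j$ for each neighbor $j$. By connectivity all $Y_j(0)$ vanish, contrary to the hypothesis. Hence all headings are interior for $t>0$, and the first case applies. ∎

In the excluded case every heading is at an endpoint of $J$, and no agent ever turns.

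### D. Problem Description

Theorem II.1 determines the outcome in polynomial time for every instance in a closed half circle, however widely the gains are spread. We ask whether any comparable rule exists for initial headings in $\mathcal A_\epsilon$.

## III. Networks of Agents That Evaluate a Cascade

**Definition III.1 (cascade).** A *cascade* is a finite set of *gates* arranged in layers $1,\dots,L$. Each gate $j$ has a set $P_j$ of inputs. This set is empty in layer 1, and otherwise consists of one or two gates of the preceding layer. Each gate is an input of at most two gates, and the resulting undirected graph is connected. The states satisfy

$$\tau_j\dot\xi_j=-\xi_j+f_j(\xi),\qquad f_j(\xi)=a_j+w_j\sum_{k\in P_j}\xi_k^2,\qquad \xi_j(0)=0. \tag{3}$$

Here $\tau_j>0$, $a_j\in\mathbb Q(\sqrt5)$, and $w_j$ is rational with $\frac12\le|w_j|\le2$. We require $|f_j|\le1$ whenever all inputs lie in $[-1,1]$. One gate $o$ of layer $L$, with $w_o>0$, is the *output*.

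It follows that $|\xi_j(t)|\le1$ for all $t$, that $|a_j|\le1$, and that $|w_j||P_j|\le2$. Negating $(\xi_j,a_j,w_j)$ does not affect the other gates, so in this section we assume that all $w_j$ are positive.

We represent each gate by an agent. Adjacent gates start at right angles, so their interaction is quadratic. Small constant torques are supplied by very slow leaves, called *anchors*. A path of three agents amplifies and stores the sign of the output. Finally, agents called *brakes* end the computation in a controlled way, after which Theorem II.1 can be applied.

### A. Construction of the Network

The first lemma produces the anchors without leaving $\mathcal A_\epsilon$.

**Lemma III.1.** *Let $h\in\mathbb C$ satisfy $-\operatorname{Re}h\ge800/\epsilon$ and $|\operatorname{Im}h|\le-2\operatorname{Re}h$. Then $h$ is a sum of at most $7|h|/\epsilon$ unit vectors with arguments in $\pm[\frac\pi2+\frac\epsilon8,\frac\pi2+\frac{3\epsilon}8]$.*

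*Proof.* Put $\psi=\frac\pi2+\frac\epsilon4$. Then $h=A_+e^{i\psi}+A_-e^{-i\psi}$, where

$$2A_\pm=\frac{-\operatorname{Re}h}{\sin(\epsilon/4)}\pm\frac{\operatorname{Im}h}{\cos(\epsilon/4)}.$$

Thus $800/\epsilon^2\le A_\pm\le3|h|/\epsilon$. For $A=A_\pm$, take an integer $n\in[A/2+1,A/2+3]$ and define $\delta>0$ by $\cos\delta=A/(2n)$. Since $\cos\delta\ge1-6/A$, we have $\delta\le\epsilon/8$. The vector $Ae^{\pm i\psi}$ is the sum of $n$ copies of $e^{i(\pm\psi+\delta)}+e^{i(\pm\psi-\delta)}$. ∎

Take a cascade with $n_g$ gates, rational nominal time constants $\bar\tau_j$, and an integer $s\ge1$. Let $\sigma$ be the largest power of 2 such that

$$\sigma\le c_0\,2^{-s}7^{-L}/n_g,\qquad \sigma\le\bar\tau_j\le1/\sigma\quad\text{for all }j.$$

Here $c_0>0$ is a sufficiently small constant depending on $\epsilon$. We write $o(1)$ for quantities that tend to zero with $c_0$, uniformly over all cascades. Define

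$$\sigma_\ell=\sigma^{\ell+2},\quad \beta=\sigma_L^2,\quad \mu=\beta^3,\quad \nu=\mu^{12},\quad B=\lceil2000/\epsilon\rceil.$$

For a gate $j$ in layer $\ell$, put $\zeta_j=(-1)^{L-\ell}$ and $c_j=\sigma^\ell/(2w_j)$. Then

$$\sigma^\ell/4\le c_j\le\sigma^\ell,\qquad \sigma_{\ell-1}^2=2w_jc_j\sigma_\ell. \tag{4}$$

The network contains the following agents, together with their anchors.

| Agent | Joined to | Initial heading | Nominal gain |
|---|---|---|---|
| gate $j$ | its inputs | $\zeta_j\pi/4$ | $1/(c_j\bar\tau_j)$ |
| each of $B$ brakes of gate $j$ | $j$ | $-\zeta_j\pi/4$ | $\beta/B$ |
| $m$ | $o$ | $\pi/2$ | $\nu$ |
| $d$ | $m$ | $\pi/2$ | $2/\nu$ |
| $q$ | $d$ | $-\pi/2$ | $\nu$ |

Anchors are leaves of nominal gain $\mu$. Let gate $j$ lie in layer $\ell$, have $n_j\le4$ neighboring gates, and satisfy $\zeta_j=1$. By Lemma III.1, we attach anchors to $j$ whose unit heading vectors sum to

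$$h_j=(B+n_j)e^{3\pi i/4}+c_j(1+ia_j\sigma_\ell)e^{i\pi/4}-i\,\mathbf 1_{\{j=o\}}. \tag{5}$$

To each brake of $j$ we attach anchors with sum $Be^{2\pi i/3}$. If $\zeta_j=-1$, we use the complex conjugates of these sums. To $m$ we attach $\lceil3/\epsilon\rceil$ anchors at heading $\frac\pi2+\alpha$, where $\lceil3/\epsilon\rceil\sin\alpha=1/\sqrt2$. Note that $\alpha\in[\epsilon/8,3\epsilon/8]$. Lastly, we round each anchor heading to a rational multiple of $\pi$, with error at most $\mu$.

This instance is computable in time polynomial in $s$ and the description length of the cascade. Its initial headings lie in $\mathcal A_\epsilon$. It has $N=O(n_g)$ agents and maximum degree $O(\epsilon^{-2})$, and it is a tree whenever the cascade is a tree.

For the rest of this section, fix any $1/10$-admissible gains. Let $\xi$ solve (3) with

$$\tau_j=\frac1{\kappa_jc_j}=\frac{\bar\tau_j\bar\kappa_j}{\kappa_j}. \tag{6}$$

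The *body* consists of all agents other than $m,d,q$. Put $T_1=20/\beta$ and $T_2=\mu^{-8}$.

### B. Motion of the Gates and Brakes

Write $\theta_j=\zeta_j(\pi/4+x_j)$ for a gate, and $\theta_b=\zeta_j(-\pi/4+y_b)$ for each of its brakes. Define

$$g(x,z)=\cos x-\cos(x+z)=2\sin(z/2)\sin(x+z/2).$$

In particular, $|g(x,z)|\le|z|(|x|+|z|/2)$. On $[0,T_1]$, the anchors and $m$ remain within $O(\beta^2)$ of their unrounded initial headings. Hence (1) and (5) give

$$\frac{\dot x_j}{\kappa_j}=c_j(a_j\sigma_\ell\cos x_j-\sin x_j)+\sum_{k}g(x_j,x_k)+\sum_{b}g(x_j,-y_b)+O(\beta^2), \tag{7}$$

where $k$ runs over the neighboring gates and $b$ over the brakes of $j$.

**Lemma III.2.** *Let $t_\ell=100\sigma_\ell/\beta$. Every gate $j$ in layer $\ell$ satisfies*

$$|x_j(t)/\sigma_\ell-\xi_j(t)|\le C7^\ell\sigma\qquad(0\le t\le t_\ell). \tag{8}$$

*At time $T_1$, all headings of the body lie in $[\frac\pi2+\frac\epsilon{10},\frac{3\pi}2-\frac\epsilon{10}]$ modulo $2\pi$.*

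*Proof.* *Step 1: the brakes.* On $[0,T_1]$, the quantity $\dot y_b/\kappa_b$ differs from $B\sin(11\pi/12-y_b)$ by at most 2. Therefore $\dot y_b\le4\beta/3$ always, $\dot y_b\ge\beta/6$ when $y_b\in[0,5\pi/6]$, and $\dot y_b<0$ when $y_b=\pi$. With $W(t)=\min(\beta t,3\pi/4)$, we obtain

$$W/6\le y_b\le4W/3,\qquad\text{and}\qquad y_b\in[5\pi/6,\pi]\ \text{ for }t\ge5\pi/\beta. \tag{9}$$

Let $W_\ell=\max(W,100\sigma_\ell)$, so that $W_\ell=W$ for $t\ge t_\ell$. We claim that on $[0,T_1]$,

$$-W_\ell/3<x_j<W_\ell\qquad\text{for every gate $j$ in layer }\ell. \tag{10}$$

Let $t^*$ be the first time at which (10) fails for some gate, or $T_1$ if there is none.

*Step 2: accuracy before $t^*$.* Consider layer $\ell$ and $t\le\min(t^*,t_\ell)$. Then $x_j$, its $y_b$, and the $x_k$ of the next layer are all $O(\sigma_\ell)$. The brakes and the next layer therefore contribute $O(\sigma_\ell^2)$ to (7). For an input $k$ we have $x_k=O(\sigma_{\ell-1})$, so

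$$g(x_j,x_k)=x_k^2/2+O(\sigma\sigma_{\ell-1}^2).$$

Let $X_j=x_j/\sigma_\ell$, and scale the other layers in the same way. Dividing (7) by $c_j\sigma_\ell$ and using (4) gives

$$\tau_j\dot X_j=-X_j+f_j(X)+O(\sigma).$$

If the inputs satisfy $|X_k|\le2$, then $|f_j(X)-f_j(\xi)|\le6\max_{k\in P_j}|X_k-\xi_k|$. Since $t_\ell\le t_{\ell-1}$, induction on $\ell$ proves (8) up to time $\min(t^*,t_\ell)$. In particular, $|x_j|\le2\sigma_\ell$ on that interval.

*Step 3: the bounds (10) never fail.* Suppose that gate $j$ in layer $\ell$ attains a bound at $t^*$. By Step 2, $t^*>t_\ell$. Thus $W\ge100\sigma_\ell$ and $x_j\in\{W,-W/3\}$. We show that (7) points strictly inward.

By (9), $|y_b/2-x_j|\in[W/3,W]$, and $y_b/2-x_j$ has the inward sign. Since $W\le3\pi/4$, each brake contributes an inward torque of at least

$$2\sin(W/12)\sin(W/3)\ge W^2/25.$$

The neighboring gates with $|x_k|\le W$ contribute at most $6W^2$ in total, and the error term is at most $W^2$. The brakes outweigh both, because $B/25>7$.

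Any other neighboring gate is an input, with $t^*<t_{\ell-1}$. For it, Step 2 gives $|x_k|\le2\sigma_{\ell-1}$. By (4), these inputs and the term containing $a_j$ contribute at most

$$4\sigma_{\ell-1}W+4\sigma_{\ell-1}^2+c_j\sigma_\ell\le(16\sigma+0.17)c_jW.$$

This is outweighed by the inward term $-c_j\sin x_j$, whose magnitude is at least $c_j\sin(W/3)\ge0.3c_jW$.

The interval in (10) never shrinks, so a strictly inward velocity contradicts the choice of $t^*$. This proves (10), and hence (8).

*Step 4: the state at $T_1$.* Let $5\pi/\beta\le t\le T_1$. By (9), each brake contributes at least $1/2$ to (7) when $x_j\in[-\pi/4,\pi/3]$, and at most $-1/2$ when $x_j\in[2\pi/3,3\pi/4]$. The remaining terms total at most 9 in magnitude, and $\kappa_j\ge0.9$. Thus $x_j$ enters $[\pi/3,2\pi/3]$ within unit time and stays there.

At $T_1$, therefore, the gates lie in $\pm[7\pi/12,11\pi/12]$ and the brakes in $\pm[7\pi/12,3\pi/4]$. The anchors have moved by only $O(\beta^2)$. ∎

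### C. Storing the Output

Agents $m$ and $q$ start in opposite directions. The next lemma shows that the output decides on which side they begin to close up. Define

$$S=\tfrac12(\theta_m-\theta_q-\pi),\qquad \rho=\theta_d-\tfrac12(\theta_m+\theta_q+\pi),\qquad \lambda=\frac{\kappa_m}{\kappa_m+\kappa_q}.$$

Then $S(0)=\rho(0)=0$ and $\lambda\in[0.45,0.55]$. On $[0,T_2]$, agents $m$ and $q$ move by $O(\nu T_2)=O(\mu^4)$, so $S=O(\mu^4)$.

**Lemma III.3.** *Suppose that $\|\xi_o-\chi\|\le1/200$, where $\chi\in\{-1,1\}$. Then at time $T_2$,*

$$\chi S\ge\mu^4/250,\qquad \chi\rho\in[5\pi/12,7\pi/12].$$

*Proof.* Let $F$ be the torque on $m$ from $o$ and from its anchors, and put $F_0=\sigma_L/\sqrt2$. For $t\le t_L=100/\sigma_L$, we have $F=\sin(x_o-\pi/4)+1/\sqrt2+O(\beta^2)$. By (8),

$$F=F_0(\xi_o+o(1))\qquad(t\le t_L). \tag{11}$$

Each anchor of $m$ turns toward $m$, so its angular distance from $m$ is at most $\alpha+O(\mu)$ up to time $T_2$. Hence

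$$|F|\le1+1/\sqrt2+o(1)\le1.72\qquad(t\le T_2). \tag{12}$$

From (1),

$$\dot\theta_m=\kappa_m(\sin(\rho-S)+F),\qquad \dot\theta_q=-\kappa_q\sin(\rho+S),\qquad \dot\theta_d=2\kappa_d\cos\rho\sin S.$$

Put $v=2S/(\kappa_m+\kappa_q)$ and $\omega^2=\kappa_d(\kappa_m+\kappa_q)$, so that $\omega\in[1.8,2.2]$. On $[0,T_2]$,

$$\dot\rho=\omega^2v\cos\rho\,\frac{\sin S}{S}+O(\nu),\qquad \dot v=\sin\rho+\lambda F+O(\mu^4). \tag{13}$$

These estimates keep their form when $(\rho,v,S,F)$ is negated, so we may take $\chi=1$.

On $[0,1]$, Gronwall's inequality gives $\rho,v=O(F_0)$. Thus (13) reduces to

$$\dot\rho=\omega^2v,\qquad \dot v=\rho+\lambda F_0\xi_o,$$

up to errors $F_0\,o(1)$. If $\xi_o$ is replaced by 1, the solution of this linear system is

$$\rho=\lambda F_0(\cosh\omega t-1),\qquad v=\lambda F_0\,\omega^{-1}\sinh\omega t.$$

The responses of $\rho$ and $v$ to a unit impulse in $\dot v$ are at most $\omega\sinh\omega<10$ on $[0,1]$. The replacement therefore changes each by at most $0.05\lambda F_0$. Since $\cosh1.8>3.1$, we get

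$$\rho(1)\ge2\lambda F_0,\qquad v(1)\ge\lambda F_0.$$

After time 1, as long as $\rho\le5\pi/12$ and $t\le t_L$, equations (11) and (13) preserve these two lower bounds and give $\dot v>0$ and $\dot\rho\ge F_0/3$. So $\rho$ reaches $5\pi/12$ before time $1+4/F_0<t_L$.

From then until $T_2$, the region $\{\rho\in[5\pi/12,7\pi/12],\ v\ge\lambda F_0\}$ is invariant. Indeed, $\dot\rho$ points inward at both ends, and within the region (12) gives

$$\dot v\ge\sin(5\pi/12)-0.55\cdot1.72-o(1)\ge1/100.$$

Thus $v(T_2)\ge T_2/200$, and $S(T_2)\ge0.9\,\nu T_2/200\ge\mu^4/250$. ∎

### D. Synchronization of the Whole Network

At time $T_1$, choose the representatives of the body headings in the interval of Lemma III.2. Let $R=\max_k|\theta_k-\theta_m|$, where $k$ runs over the body.

**Lemma III.4.** *We have $R(T_2)\le\mu^4/250$.*

*Proof.* On $[T_1,T_2]$, the heading $\theta_m$ stays in $J=[\frac\pi2-\frac\epsilon{20},\frac{3\pi}2-\frac\epsilon{10}]$. This interval is shorter than $\pi$, and $m$ is the only outside neighbor of the body. So the body also stays in $J$.

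Let $V=\frac12\sum_k(\theta_k-\theta_m)^2/\kappa_k$, summed over the body. Its gains lie in $[\mu/2,1/\mu]$, so $\mu R^2/2\le V\le NR^2/\mu$. Moreover,

$$\dot V=-\sum_{\{j,k\}}(\theta_j-\theta_k)\sin(\theta_j-\theta_k)-\dot\theta_m\sum_k\frac{\theta_k-\theta_m}{\kappa_k}.$$

The first sum runs over the edges of the connected subgraph formed by the body and $m$. By the Cauchy–Schwarz inequality along a path to $m$, it is at least $cR^2/N$. Hence

$$\dot V\le-c\mu V/N^2+O(N\nu/\mu).$$

Since $T_2-T_1\ge\mu^{-8}/2$, the contribution of $V(T_1)=O(N/\mu)$ is negligible at $T_2$. We obtain $R(T_2)^2=O(N^3\nu/\mu^3)=O(N^3\mu^9)$. The claim follows because $N^3\mu=o(1)$. ∎

We can now read off the final direction.

**Theorem III.1.** *Consider the network of Section III-A with $\eta$-admissible gains, where $\eta\le1/10$. Suppose that the cascade with time constants (6) satisfies $\|\xi_o-\chi\|\le1/200$ for some $\chi\in\{-1,1\}$. Then the agents synchronize, and*

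$$\left|\theta_c-\left(\tfrac\pi2+\chi\pi\lambda\right)\right|\le2^{-s},\qquad \left|\lambda-\tfrac12\right|\le\tfrac\eta2. \tag{14}$$

*Proof.* Work at time $T_2$. By Lemmas III.3 and III.4, the body lies within $|S|$ of $\theta_m$. Agent $d$ has heading $\theta_m+\rho-S$, and $q$ has the representative $\theta_m+\chi(\pi-2|S|)$. All these representatives lie between $\theta_m-\chi|S|$ and $\theta_m+\chi(\pi-2|S|)$. That interval has length $\pi-|S|<\pi$, so Theorem II.1 applies from time $T_2$.

In (2), the agents other than $m$ and $q$ have total relative weight $O(N\nu/\mu)$. Between $m$ and $q$, the relative weight of $q$ is $\lambda$. Since $\theta_m(T_2)=\pi/2+O(\mu^4)$, we get $\theta_c=\pi/2+\chi\pi\lambda+O(\mu^4)$. The bound on $\lambda$ holds because $m$ and $q$ have equal nominal gains. ∎

## IV. Hardness of the Final Velocity Direction

We reduce from deciding the truth of a quantified Boolean formula

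$$\Phi=Q_1z_1\cdots Q_nz_n\ \varphi(z_1,\dots,z_n),$$

where $\varphi$ is a formula built from AND and NOT. This problem is PSPACE-complete [11].

We first record how errors propagate in a cascade. Call $\xi_j^2$ the *value* of gate $j$, and define

$$(H_\tau f)(t)=\tau^{-1}\int_0^te^{-(t-t')/\tau}f(t')\,dt'.$$

This filter does not increase $\|\cdot\|$. Assign to each gate a reference signal $\hat\xi_j:[0,1]\to[-1,1]$. Put $\hat f_j=f_j(\hat\xi)$ and $E_j=\|\xi_j^2-\hat\xi_j^2\|$. Since $\xi_j=H_{\tau_j}f_j(\xi)$,

$$\tfrac12E_j\le\|\xi_j-\hat\xi_j\|\le2\max_{k\in P_j}E_k+\|H_{\tau_j}\hat f_j-\hat\xi_j\|. \tag{15}$$

For the *static* reference $\hat\xi_j=\hat f_j$, integration by parts bounds the last term by the total variation:

$$\|H_{\tau_j}\hat f_j-\hat f_j\|\le\tau_j(1+\operatorname{Var}\hat f_j). \tag{16}$$

**Lemma IV.1.** *From $\Phi$ one can construct, in polynomial time, a cascade and nominal time constants with the following property. Whenever $\tau_j\in[\bar\tau_j/2,2\bar\tau_j]$ for all $j$, we have $\|\xi_o-\chi\|\le1/200$, where $\chi=1$ if $\Phi$ is true and $\chi=-1$ otherwise.*

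*Proof.* Let $u_*=(3-\sqrt5)/2$, so that $\sqrt{u_*}=1-u_*$. We use the following gates, where $u$ and $u'$ denote input values. Each satisfies Definition III.1.

| Gate | $f$ |
|---|---|
| copy | $u$ |
| negation | $1-u$ |
| doubling | $2u-1$ |
| shift | $\sqrt{u_*}+(u-\frac12)/2$ |
| sum | $(2u+2u'-1)/3$ |
| averaging | $(4u-1)/3$ |
| restoring | $(9u-1)/8$ |

On Boolean values, the copy and negation gates compute the identity and NOT. A sum gate has state $-\frac13,\frac13$ or $1$, and so has value $\frac19,\frac19$ or $1$. Followed by a restoring gate, it computes AND.

Let $M$ be a large power of 2, chosen at the end, and put $\Omega_p=M^{2p}$. All gates except the clock and the averaging gates below have nominal time constant $4^{-L}/(M\Omega_n)$ and static references.

*Step 1: square waves.* Layer 1 is a single clock with $f=\frac12$ and $\bar\tau=1$, which serves as its own reference. Write its state as

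$$\tfrac12(1-e^{-t/\tau})=\sin\phi(t).$$

Then $\dot\phi=(\frac12-\sin\phi)/(\tau\cos\phi)$. On $[0,1]$ this is decreasing and lies between positive absolute constants. Define

$$z_p(t)=\mathbf 1_{\{\cos^2(\Omega_p\phi(t))>1/2\}},\qquad p=1,\dots,n.$$

The signal $z_p$ has $O(\Omega_p)$ jumps. Changing the variable to $\phi$ and applying the second mean value theorem gives

$$\Big|\int_{t'}^{t}(z_p-\tfrac12)\Big|\le C/\Omega_p\qquad(0\le t'\le t\le1). \tag{17}$$

Attach to the clock a chain of $\log\Omega_n$ doubling gates. The gate at position $\log\Omega_p$ has reference value $\cos^2(\Omega_p\phi)$. From it start a branch consisting of a shift gate and then pairs of negation gates.

The shift gate sends the value $\frac12$ to $u_*$, with slope at least $\frac13$ on $[0,1]$. A pair of negations acts on values by $u\mapsto u^2(2-u)^2$. This map is increasing on $[0,1]$. Its only fixed points there are $0,u_*,1$, with derivatives $0,4u_*,0$, and $4u_*>1$. Consequently, $C\log M$ or more pairs carry $[0,u_*-1/M]$ into $[0,1/M]$ and $[u_*+1/M,1]$ into $[1-1/M,1]$. We use at least this many pairs on each branch, and let all branches end in the same layer. This is possible because every $\log\Omega_p$ is even.

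The set of times with $|\cos^2(\Omega_p\phi)-\frac12|\le3/M$ has measure $O(1/M)$. Hence the reference value at the end of branch $p$ is within $O(1/M)$ of $z_p$ in the norm $\|\cdot\|$.

Each $\hat f_j$ so far is a monotone function of $\sin^2\phi$ or of $\cos^2(\Omega\phi)$ for some $\Omega\le\Omega_n$. Its variation is therefore $O(\Omega_n)$. By (15) and (16), all errors $E_j$ so far are $O(1/M)$. We may thus take $z_p$ as the new reference at the end of branch $p$, still with error $O(1/M)$.

*Step 2: the formula.* Append a layered circuit that computes $\varphi(z_1(t),\dots,z_n(t))$. Copy gates distribute the variables to their occurrences and pad the layers. From now on, every reference is a function of $(z_1(t),\dots,z_n(t))$, so it has variation $O(\Omega_n)$. By (16), every gate with a static reference adds an error $O(1/M)$ in (15).

*Step 3: the quantifiers.* We eliminate $z_n,\dots,z_1$ in this order. Since $\exists=\neg\forall\neg$, it suffices to treat a universal quantifier on $z_p$.

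Suppose the current reference value is a Boolean function $\psi(z_1,\dots,z_p)$. Let $\psi_0$ and $\psi_1$ be its restrictions to $z_p=0$ and $z_p=1$. Append an averaging gate with $\bar\tau=M/\Omega_p$, and give it the reference

$$\hat\xi=(2\psi_0+2\psi_1-1)/3.$$

A restoring gate after it then has reference value $\psi_0\wedge\psi_1$, as required.

It remains to bound the last term of (15) for the averaging gate. We have

$$\hat f-\hat\xi=\tfrac43(\psi_1-\psi_0)(z_p-\tfrac12).$$

The interval $[0,1]$ splits into $O(\Omega_{p-1})$ intervals on which $z_1,\dots,z_{p-1}$ are constant. On such an interval, with left endpoint $t_0$, the functions $\hat\xi,\psi_0,\psi_1$ are constant. Variation of constants, (17), and the second mean value theorem give

$$|H_\tau\hat f(t)-\hat\xi|\le2e^{-(t-t_0)/\tau}+C/(\Omega_p\tau).$$

Integrating over all the intervals,

$$\|H_\tau\hat f-\hat\xi\|=O\big(\Omega_{p-1}\tau+1/(\Omega_p\tau)\big)=O(1/M).$$

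*Step 4: the output.* After the last quantifier, the reference value is the constant truth value of $\Phi$. A final doubling gate $o$ has reference state $\chi$.

Let $L_1$ be the number of layers added in Steps 2–4. It is polynomial in the length of $\Phi$ and independent of $M$. By (15), $\|\xi_o-\chi\|\le C5^{L_1}/M$. A choice with $\log M=O(L_1)$ makes this at most $1/200$. The size of the cascade and the bit lengths of its time constants are then polynomial. ∎

Combining this cascade with the network of Section III gives the main result.

**Theorem IV.1.** *Fix a rational $\epsilon\in(0,1/10]$. Given a quantified Boolean formula $\Phi$ of length $s$, put $\theta_\Phi=\pi$ if $\Phi$ is true and $\theta_\Phi=0$ otherwise. One can construct in polynomial time two instances, each with initial headings in $\mathcal A_\epsilon$ and maximum degree $O(\epsilon^{-2})$, such that:*

1. *In the first, for every $\eta\le1/10$ and all $\eta$-admissible gains, the agents synchronize within $\pi\eta/2+2^{-s}$ of $\theta_\Phi$.*
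2. *In the second, the graph is a tree, and with the nominal gains the agents synchronize within $2^{-s}$ of $\theta_\Phi$.*

*Proof.* For admissible gains, the time constants (6) lie in the range allowed by Lemma IV.1. The first statement follows from Theorem III.1.

For the second, unfold the cascade into the tree of directed paths that end at $o$. There is one path from the clock to $o$ for each occurrence of a variable in $\varphi$, so this tree has at most $sL$ gates. With nominal time constants, every copy of a gate has the same trajectory as the original. Now apply Theorem III.1 with $\eta=0$. ∎

**Corollary IV.1.** *Fix $\epsilon$ as above and $\delta\in(0,\pi/2)$. Consider instances on trees of maximum degree $O(\epsilon^{-2})$, with initial headings in $\mathcal A_\epsilon$, that are promised to synchronize. Approximating $\theta_c$ to within $\pi/2-\delta$ is PSPACE-hard.*

*Proof.* Pad $\Phi$ so that $2^{-s}<\delta$. An approximation to the final direction of the second instance is then closer to $\theta_\Phi$ than to its antipode. ∎

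The same construction applies to the selection of gains.

**Corollary IV.2.** *For instances with initial headings in $\mathcal A_\epsilon$ and maximum degree $O(\epsilon^{-2})$, it is PSPACE-hard to decide whether some $1/10$-admissible gains make the agents synchronize at the direction $\pi$.*

*Proof.* Use the first instance, with $s\ge3$. If $\Phi$ is false, every admissible final direction is within $\pi/20+1/8$ of $0$.

Suppose $\Phi$ is true. For all admissible gains, the headings at time $T_2$ lie in an open half circle. By (2), $\theta_c$ is therefore continuous in the gains. As $\lambda$ moves from $0.45$ to $0.55$, (14) shows that $\theta_c$ passes from below $\pi$ to above $\pi$. ∎

**Remark IV.1.** Gain errors are tolerated in the first instance because each gain affects a time constant but not the function $f_j$. The tree has several clocks, which must agree. We therefore do not claim the same tolerance for trees.

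## V. A Special Case of One Varying Gain

By (2), inside a half circle the final direction is a monotone function of each gain. Relative gain errors of size $\eta\le1/10$ change it by $O(\eta)$, as quantified in [2]. Both properties fail in $\mathcal A_\epsilon$.

**Theorem V.1.** *Fix a rational $\epsilon\in(0,1/10]$. For every sufficiently large $n$ there is an instance on a tree with $N=O(n)$ agents, maximum degree $O(\epsilon^{-2})$, and initial headings in $\mathcal A_\epsilon$, that has the following property. Multiply the gain of one designated agent by*

$$\gamma_p=\frac{2\pi p}{3\cdot2^n}\in[0.9,1.1],\qquad p\in\mathbb Z,$$

*and keep all other gains nominal. Then the agents synchronize within $2^{-n}$ of $\pi$ if $p$ is even, and within $2^{-n}$ of $0$ if $p$ is odd. At least $2^{n-4}$ consecutive integers $p$ satisfy the constraint.*

*Proof.* Let $\delta=4^{-n}$ and $L=5n+2$, and let the cascade be a path. Gate 1 has $f=1$ and $\bar\tau=\delta$. Gate 2 is a negation gate with $\bar\tau=1/\delta$, and it is the designated agent. The remaining $5n$ gates are doubling gates with $\bar\tau=8^{-L}\delta$.

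If the gain of gate 2 is multiplied by $\gamma\in[0.9,1.1]$, then

$$\xi_2(t)=\gamma\delta\int_0^te^{-\gamma\delta(t-t')}\big(2e^{-t'/\delta}-e^{-2t'/\delta}\big)\,dt'.$$

For $\sqrt\delta\le t\le1$, this equals $\frac32\gamma\delta^2(1+O(\delta))$.

Put $\phi=\arcsin\xi_2$, which satisfies $|\dot\phi|\le1$ on $[0,1]$. Let gates 1 and 2 be their own references, and give the doubling gates static references. These have variation at most $2^L$, and the last of them is $\cos(2^{5n}\phi)$. By (15) and (16),

$$\|\xi_o-\cos(2^{5n}\phi)\|=O(\delta).$$

On $[\sqrt\delta,1]$ we have $2^{5n}\phi=\frac32\,2^n\gamma+O(2^{-n})$. For $\gamma=\gamma_p$, it follows that

$$\|\xi_o-(-1)^p\|=O(2^{-n}).$$

Apply Theorem III.1 with $s=n$, noting that $\lambda=\frac12$. The number of allowed $p$ is at least $0.3\cdot2^n/\pi-1\ge2^{n-4}$. ∎

**Remark V.1.** A relative change of $2^{-\Omega(N)}$ in one gain thus reverses the direction of travel, and it does so throughout a fixed range of that gain. Any description of $\theta_c$ by pieces on which it is continuous, monotone and varies by at most $\pi$ needs $2^{\Omega(N)}$ pieces.

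## VI. Conclusions

We have determined how far the prediction of the final direction under heterogeneous attracting gains extends on general undirected graphs. In a closed half circle, the agents either never turn or approach a weighted average of their headings. In any longer arc, the final direction is PSPACE-hard to approximate and can reverse exponentially often as one gain varies, even on trees of bounded degree.

These are worst-case results. They use finely tuned initial headings, exponentially long transients, and gain ratios that are exponential in a power of $N$. They do not cover all-to-all communication or equal gains, and Corollary IV.2 does not cover reachability with unrestricted gains. The complexity of these three cases is left open.
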